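# A short proof that diagonal estimation-error matrices achieve arbitrarily small loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols, Elçi and Köppe studied long-only, fully invested robust portfolios with ellipsoidal uncertainty on the expected returns. They proved that, for any finite collection of return estimates, some diagonal estimation-error matrix makes the total loss in expected return arbitrarily small. We prove this theorem with one application of the Cauchy–Schwarz inequality and one comparison of objective values. The proof gives an explicit matrix and an explicit bound on the loss, and it applies to every nonempty compact subset of the simplex. As in the original construction, the matrix depends on the true expected returns.

*Key words:* robust portfolio optimization; estimation error; diagonal matrices; Cauchy–Schwarz inequality

## 1. Introduction

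Suppose that an investor divides one unit of wealth among $n$ assets without selling short. The portfolio is then a point of the simplex $\Delta:=\{x\in\mathbb R^n:\mathbf 1^{\mathsf T}x=1,\ x\ge 0\}$. If $\mu$ is the vector of true expected returns and $\mathcal X\subseteq\Delta$ is the set of feasible portfolios, the investor would like to hold an optimal solution $x^*$ of

$$\max_{x\in\mathcal X}\ \mu^{\mathsf T}x. \tag{1}$$

In the model of Markowitz (1952), $\mathcal X=\{x\in\Delta:x^{\mathsf T}\Sigma x\le v\}$ for a covariance matrix $\Sigma$ and a risk threshold $v$. Throughout this paper we assume only that $\mathcal X$ is a nonempty compact subset of $\Delta$, and we fix one optimal solution $x^*$.

The investor sees an estimate $\hat\mu$ in place of $\mu$. Maximizing the worst expected return over an ellipsoid centered at $\hat\mu$ leads to the robust problem

$$\max_{x\in\mathcal X}\ \Big\{\hat\mu^{\mathsf T}x-\sqrt{x^{\mathsf T}\Xi x}\Big\} \tag{2}$$

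(see, e.g., Ben-Tal and Nemirovski 1999, Ceria and Stubbs 2006). The positive definite matrix $\Xi$ is the *estimation-error matrix*. A radius $\kappa>0$ in front of the square root only rescales $\Xi$, so we omit it. We call any optimal solution of (2) a *robust portfolio* for $(\hat\mu,\Xi)$, and we judge a portfolio $x$ by

$$\operatorname{loss}(x):=\mu^{\mathsf T}x^*-\mu^{\mathsf T}x.$$

Stubbs and Vance (2005) advise practitioners to take $\Xi$ diagonal. Cornuéjols, Elçi and Köppe (2022) showed that, on the Markowitz feasible set, this restriction still permits an arbitrarily small loss. Their Theorem 1 treats one estimate. Their main result, Theorem 3, provides a single diagonal matrix for any given finite collection of estimates.

**Our contribution.** We give a short proof of that result. The original proof constructs a solution of the Karush–Kuhn–Tucker conditions of (2). It verifies strict convexity and Slater's condition, rewrites the optimality conditions with auxiliary variables, and builds a strictly feasible portfolio near $x^*$. It then finds a multiplier for each estimate by a continuity argument, and shows that the resulting portfolios are feasible and near $x^*$. The existence result also appears in Cornuéjols, Elçi and Patil (2024). We have seen only the abstract of that manuscript, so our comparison is with the 2022 proof.

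Another natural route is to let the ellipsoid grow, since robust portfolios are known to approach risk-based portfolios in this limit (see, e.g., Heckel et al. 2016). That route still requires a positive feasible portfolio near $x^*$, a proof that it uniquely minimizes the square-root term, and a convergence argument.

We instead choose $\Xi$ so that the square-root term bounds the loss directly. It then suffices to note that a robust portfolio scores at least as well as $x^*$ in (2). The argument needs no multipliers, interior point, convexity, uniqueness, or convergence of portfolios.

The ingredients are not new. Matrices of the form (3) below already occur in the proofs of Cornuéjols et al. (2022). There, $w$ is a positive feasible portfolio, and $c$ is either a shift of $\hat\mu$ or a constant vector. Proposition 1 is a form of the standard quadratic upper bound on a weighted $\ell_1$-norm, and keeping its denominators away from zero is a familiar device in reweighted least squares (see Bach et al. 2012). What we add is the choice of $c$ as a shift of $-\mu$, the choice of $w$ outside the simplex, and the resulting direct comparison.

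Section 2 bounds the loss for one estimate, and Section 3 deduces the main theorem. Its complete proof consists of Proposition 1, Theorem 1 and a summation. Section 4 contains closing remarks.

## 2. A family of diagonal estimation-error matrices

For vectors $c,w\in\mathbb R^n$ with positive entries, define the positive definite diagonal matrix

$$D(c,w):=(c^{\mathsf T}w)\operatorname{diag}\Big(\frac{c_1}{w_1},\dots,\frac{c_n}{w_n}\Big). \tag{3}$$

Once $c$ and $w$ are specified, we write $\|x\|:=\sqrt{x^{\mathsf T}D(c,w)\,x}$.

### 2.1. Analysis of the square-root term

We use two facts about this norm.

**Proposition 1.** *Let $c$ and $w$ have positive entries, and let $x\ge0$.*

1. *We have $c^{\mathsf T}x\le\|x\|$, with equality exactly when $x$ is a multiple of $w$.*
2. *If $x\le w$, then $\|x\|\le c^{\mathsf T}w$.*

*Proof.* The first statement is the Cauchy–Schwarz inequality, with its equality case:

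$$(c^{\mathsf T}x)^2=\Big(\sum_i\sqrt{c_iw_i}\cdot\sqrt{\frac{c_i}{w_i}}\,x_i\Big)^2\le(c^{\mathsf T}w)\sum_i\frac{c_ix_i^2}{w_i}=\|x\|^2.$$

If $0\le x\le w$, the last sum is at most $\sum_ic_iw_i=c^{\mathsf T}w$. This gives the second statement. □

### 2.2. Analysis of the loss for one estimate

How small can a diagonal matrix make the loss? The following variant of Example 1 of Cornuéjols et al. (2022) shows that zero may be out of reach.

**Example 1.** Let $n=2$, $\mathcal X=\Delta$, $\mu=(1,0)$, $\hat\mu=(0,1)$ and $\Xi=\operatorname{diag}(\xi_1,\xi_2)$ with $\xi_1,\xi_2>0$. At $x=(1-t,t)$ the loss is $t$, and the objective of (2) is $t-\sqrt{\xi_1(1-t)^2+\xi_2t^2}$. Its derivative at $t=0$ is $1+\sqrt{\xi_1}>0$. Hence every robust portfolio has positive loss.

We now construct matrices whose loss tends to zero. Fix a number $a>\max_i\mu_i$, and for $\delta>0$ set

$$c:=a\mathbf 1-\mu,\qquad w:=x^*+\delta\mathbf 1,\qquad \Xi_\delta:=\delta^{-2}D(c,w). \tag{4}$$

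Both $c$ and $w$ have positive entries, so $\Xi_\delta$ is diagonal and positive definite. Let $s(\hat\mu):=\max_i\hat\mu_i-\min_i\hat\mu_i$ denote the *spread* of an estimate.

**Theorem 1.** *Let $\mathcal X\subseteq\Delta$ be nonempty and compact, and let $\delta>0$. For every $\hat\mu\in\mathbb R^n$, every robust portfolio $\hat x$ for $(\hat\mu,\Xi_\delta)$ satisfies*

$$\operatorname{loss}(\hat x)\le\delta\big(c^{\mathsf T}\mathbf 1+s(\hat\mu)\big).$$

*Proof.* Multiplying the objective of (2) by $\delta$ shows that $\hat x$ maximizes $\delta\hat\mu^{\mathsf T}x-\|x\|$ over $\mathcal X$. Therefore

$$c^{\mathsf T}\hat x\ \le\ \|\hat x\|\ \le\ \|x^*\|+\delta\,\hat\mu^{\mathsf T}(\hat x-x^*)\ \le\ c^{\mathsf T}w+\delta\,s(\hat\mu). \tag{5}$$

The first inequality is Proposition 1(1). The second compares the objective values of $\hat x$ and $x^*$. The third uses Proposition 1(2) with $0\le x^*\le w$, and the fact that $\hat\mu^{\mathsf T}\hat x$ and $\hat\mu^{\mathsf T}x^*$ are weighted averages of the entries of $\hat\mu$.

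Now subtract $c^{\mathsf T}x^*$ from both ends of (5). The left end becomes $\operatorname{loss}(\hat x)$, because $\mathbf 1^{\mathsf T}\hat x=\mathbf 1^{\mathsf T}x^*$. The right end becomes $\delta\,c^{\mathsf T}\mathbf 1+\delta\,s(\hat\mu)$. □

Proposition 1 also gives the sufficient condition for zero loss of Cornuéjols et al. (2022, Theorem 2), with their matrix. This result is not needed for the main theorem.

**Theorem 2.** *Let $\mathcal X\subseteq\Delta$ be nonempty and compact, and suppose that every entry of $x^*$ is positive. For each $\hat\mu\in\mathbb R^n$, some positive definite diagonal matrix makes $x^*$ the only robust portfolio.*

*Proof.* Choose $b$ so that $z:=\hat\mu+b\mathbf 1$ has positive entries, and take $\Xi=D(z,x^*)$. On $\Delta$, the objective of (2) equals $z^{\mathsf T}x-\sqrt{x^{\mathsf T}\Xi x}-b$. By Proposition 1(1), this is at most $-b$, with equality exactly when $x$ is a multiple of $x^*$. The only such point of $\Delta$ is $x^*$. □

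## 3. One matrix for several estimates

The matrix $\Xi_\delta$ does not involve the estimate, so Theorem 1 applies to several estimates at once. For the Markowitz feasible set, the next statement is Theorem 3 of Cornuéjols et al. (2022), and the case $T=1$ is their Theorem 1.

**Theorem 3.** *Let $\mathcal X\subseteq\Delta$ be nonempty and compact, let $\mu,\hat\mu^1,\dots,\hat\mu^T\in\mathbb R^n$, and let $\epsilon>0$. There is a positive definite diagonal matrix $\Xi$ such that*

$$\sum_{t=1}^T\operatorname{loss}(\hat x^t)\le\epsilon$$

*whenever each $\hat x^t$ is a robust portfolio for $(\hat\mu^t,\Xi)$.*

*Proof.* Take $\Xi=\Xi_\delta$ from (4), with

$$\delta=\frac{\epsilon}{\sum_{t=1}^T\big(c^{\mathsf T}\mathbf 1+s(\hat\mu^t)\big)}>0,$$

and sum the bound of Theorem 1 over $t$. □

Theorem 1 also shows that one matrix makes each individual loss at most $\epsilon$ on any family of estimates with bounded spread, even an infinite family. Some restriction on the estimates is necessary. To see this, fix any positive definite $\Xi$ and any $y\in\mathcal X$, and take $\hat\mu=-r\mu$ with $r>0$. Comparing a robust portfolio $\hat x$ with $y$ in (2) gives

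$$\operatorname{loss}(\hat x)\ge\operatorname{loss}(y)-\frac{\sqrt{y^{\mathsf T}\Xi y}}{r}.$$

Thus, for a fixed matrix, unrestricted estimates can push the loss arbitrarily close to that of the worst feasible portfolio.

## 4. Conclusion

The theorem of Cornuéjols, Elçi and Köppe follows from the three inequalities in (5). The proof never uses the form of the risk constraint. It therefore covers a risk threshold equal to the minimum variance, as well as closed nonconvex restrictions such as a limit on the number of assets held.

Like the original matrix, $\Xi_\delta$ is built from the true expected returns. The theorem describes what diagonal matrices can achieve, and choosing a good one from data alone remains a separate problem.
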